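# From One Feature to Many: The Computational Cost of Approximately Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-source domain adaptation, a feature is approximately shared when its coefficient changes slightly between environments. Guarantees for general nonlinear features of this kind assume an intractable search over representations. We determine the cost of replacing that search by a general algorithm. Suppose that one feature can be learned from its own values by statistical queries in polynomial time, and that the label mixes $D$ such features with independent random coefficients. Let $N$ be the problem size. For any input distribution and every sub-Gaussian coefficient law except the Gaussian, we learn the whole representation in time $N^{O(\log D)}$. The time is $N^{O(D)}$ for the Gaussian law and polynomial for laws with polynomial tails. If noisy sparse parities are hard to learn, both exponents are optimal up to constants, and two strictly invariant features can already require time $\exp(N^{\Omega(1)})$. Applications include halfspace features without a margin and ReLU networks of any constant depth.

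## 1 Introduction

Multi-source domain adaptation uses several source environments to find features on which a new environment can be fitted from few samples. Zhong, Pan and Lei (2024) proposed sorting features by how much their coefficients vary across environments. An *invariant* feature has the same coefficient everywhere. The coefficient of an *approximately shared* feature has small variance, and that of an *environmental* feature has large variance. They argued on statistical grounds that approximately shared features should be learned together with the invariant ones.

For nonlinear features, their procedure minimizes a training loss over all representations in a class. They note that this search is intractable and use heuristics in their experiments. The obstacle is that the label mixes many features. One ReLU neuron is easy to learn from its own values, but a fixed combination of such neurons is cryptographically hard to learn, even from Gaussian inputs (Li et al., 2024). When the coefficients are invariant, further environments only supply more samples of the same hard problem. This raises the following question:

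*If each feature is easy to learn alone, does variation across environments make the whole representation easy to learn?*

**Our contribution.** We give a reduction from learning $D$ features to learning one. It applies to every class learnable by statistical queries and to every input distribution. The features need not be separated or linearly independent, and an inverse-polynomial variance is enough. We also prove matching conditional lower bounds. The cost depends on the shape of the coefficient law:

| Coefficients across environments | Time to learn $D$ features |
|---|---|
| Invariant | $\exp(N^{\Omega(1)})$, already for $D=2$ |
| Gaussian | $N^{\Theta(D)}$ |
| Any other sub-Gaussian law | $N^{\Theta(\log D)}$ |
| Polynomial tails | $N^{O(1)}$ |

The third row is the endpoint of a trade-off. With $N^{Cm}$ environments, time $N^{O(mD^{1/m})}$ suffices. With $N^{cm}$ environments, time $N^{\Omega(mD^{1/m})}$ is necessary.

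Zhong et al. adopt Gaussian coefficients as a convenient example of a light-tailed law. For computation the choice matters: the Gaussian is the unique worst sub-Gaussian law, and heavy tails help.

### 1.1 Related Works

**Meta-representation learning.** Du et al. (2021) and Tripuraneni et al. (2020) bound the transfer risk for general classes, given an empirical risk minimizer. Sharp rates are known for shared subspaces (Cai et al., 2026). Bairaktari et al. (2023) and Collins et al. (2024) give efficient multi-task algorithms for particular models. We know of no earlier reduction from many mixed features to one for general classes.

**Learning combinations of neurons.** Positive combinations of ReLUs can be learned in polynomial time from Gaussian inputs (Diakonikolas et al., 2026; Zheng, 2026). These results concern one hidden layer and one input distribution. We obtain the necessary structure from the coefficients instead.

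**Independent component analysis.** The exceptional role of the Gaussian in separating independent sources is classical (Comon, 1994). Algorithms for more sources than dimensions need a well-conditioned mixing matrix after tensoring (Goyal et al., 2014), and without such a condition recovery can take exponentially many samples (Anderson et al., 2014). Our mixing matrix is generated by adaptive queries and can be arbitrarily degenerate. We therefore compute only a list of candidate columns, an idea due to Diakonikolas and Kane (2020). Their cover has exponent $O(m^2D^{1/m})$. Matching our lower bound requires $O(mD^{1/m})$, which we prove in Lemma A.5. That proof combines random reweighting (Barak et al., 2015, 2017) with coarse-to-fine refinement, forms of which appear in Liu and Li (2022) and Zheng (2026).

### 1.2 Notations

For an input distribution $p$ on $\mathcal X$, let $\langle f,g\rangle=\mathbb E_p[fg]$ and $\|f\|^2=\langle f,f\rangle$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. The orthogonal projection onto a subspace $V$ is $\mathcal P_V$. A *bounded* function takes values in $[-1,1]$.

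Running time counts operations on real numbers, with unit cost for random draws. Constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the coefficient law and on the exponent in Assumption 3.1.

## 2 Methodology

There are $E$ source environments with $n_1$ samples each, and a target environment with $n_2$ samples. All have the same unknown input distribution $p$, as in the nonlinear analysis of Zhong et al.

### 2.1 Data Generation Process

Let $\phi_1,\dots,\phi_D$ be unknown bounded features, with $D\ge2$. Fix a known law $\nu$ with mean $0$ and variance $1$, and write $\kappa_r$ for its $r$-th cumulant. Source environment $e$ draws independent $\xi^e_1,\dots,\xi^e_D\sim\nu$ and then generates independent samples

$$
y=f_e(x)+z,\qquad f_e=f_0+\sum_{j=1}^D\lambda_j\xi_j^e\phi_j,\qquad x\sim p,\quad z\sim\mathcal N(0,\sigma^2). \tag{1}
$$

The function $f_0$ is arbitrary. It contains the mean coefficients and any invariant features. With $\nu$ Gaussian, (1) is the model of Zhong et al. with diagonal variances $\lambda_j^2$.

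Let $\varepsilon\in(0,1)$ be the desired accuracy. The *problem size* $N$ is a known upper bound on the input length, $D$, $\sigma$, $\sup|f_0|$, $1/\varepsilon$, and all $\lambda_j$ and $1/\lambda_j$. By the *invariant case* we mean $f_e=\sum_j\phi_j$ for every $e$.

**Definition 2.1 (Accurate representation).** A map $\widehat\phi:\mathcal X\to\mathbb R^D$ is *$\varepsilon$-accurate* if every $\phi_j$ is within distance $\varepsilon$ of the span of its coordinates.

**Definition 2.2 (Single-feature learner).** A *$(T,\tau,\varepsilon_0)$-learner* for $\phi$ is a randomized algorithm that may draw unlabeled inputs and query bounded functions $h$. Whenever each answer is within $\tau$ of $\langle h,\phi\rangle$, it outputs with probability at least $2/3$ a bounded $g$ with $\|g-\phi\|\le\varepsilon_0$. For arbitrary answers it halts in time $T$, and its queries and output are bounded and can be evaluated in time $T$.

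**Remark 2.3.** If $\phi$ takes values $\pm1$, any function of $(x,\phi(x))$ has the form $h_0(x)+h_1(x)\phi(x)$. Definition 2.2 therefore includes every statistical query learner in the sense of Kearns (1998).

### 2.2 The Meta-Representation Learning Algorithm

We would like to run a single-feature learner $\mathcal A$ on each $\phi_j$, but $\langle h,\phi_j\rangle$ is not observed. We can, however, estimate the covariance across environments,

$$
K(h,h')=\operatorname{Cov}\big(\langle h,f_e\rangle,\langle h',f_e\rangle\big)=\sum_j\lambda_j^2\langle h,\phi_j\rangle\langle h',\phi_j\rangle. \tag{2}
$$

If $K(h,h)$ is small, then $h$ is nearly orthogonal to every feature. So $K$ can certify that a new query is equivalent, for all features at once, to a combination of old queries. Since $K$ has rank at most $D$, few queries fail this test. The answers to those few are guessed using higher cumulants.

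**Source Pretraining:** Fix an integer $m\geq1$ and set $\gamma=(\tau/6N)^2$. Keep a list of *anchors* $h_1,\dots,h_q$, initially empty. The *profile* of feature $j$ is $b_j=(\langle h_i,\phi_j\rangle)_{i\le q}$. Each phase proceeds as follows.

1. *Guess.* Use cumulants of order $2m$ to compute a list $\mathcal B\subset\mathbb R^q$ that contains a point within $\tau/6$ of every profile.
2. *Simulate.* Run $O(\log N)$ copies of $\mathcal A$ for each $b\in\mathcal B$. When a copy queries $h$, minimize an estimate $\widehat J$ of
$$
J(\beta)=K\Big(h-\sum_i\beta_ih_i,\;h-\sum_i\beta_ih_i\Big)+\gamma(1+\|\beta\|^2). \tag{3}
$$
If the minimizer satisfies $\widehat J(\widehat\beta)\le3\gamma$, answer $\langle\widehat\beta,b\rangle$. Otherwise append $h$ to the anchors and begin a new phase.
3. *Compress.* If all copies finish, select polynomially many of their outputs and reduce their span to dimension $D$ (Lemma A.3).

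**Target Finetuning:** Fit a linear head on $\widehat\phi$ by least squares, and truncate its predictions to a known range.

## 3 Theoretical Analysis

Our only assumption on the feature class is that its members are easy to learn one at a time.

**Assumption 3.1 (Easy single features).** For every $\varepsilon_0\in(0,1)$ we are given one algorithm that is a $(T,\tau,\varepsilon_0)$-learner for each $\phi_j$ under $p$, with $T,1/\tau\le(N/\varepsilon_0)^C$.

**Theorem 3.2 (Source environment guarantee).** *Under Assumption 3.1, an $\varepsilon$-accurate representation can be computed with probability at least $0.9$ using the following resources.*

1. *If $\nu$ is sub-Gaussian, then $n_1=2$, $E=N^{O(1)}$, and time $N^{O(D)}$ suffice.*
2. *If $\nu$ is sub-Gaussian and not Gaussian, then for every integer $1\le m\le\lceil\log D\rceil$ it suffices to have*
$$
n_1=O(m),\qquad E=N^{O(m)},\qquad\text{time }N^{O(mD^{1/m})}.
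$$
*In particular, time $N^{O(\log D)}$ suffices.*
3. *If $\nu$ has a finite fourth moment and $\mathbb P(|\xi|\ge t)\ge t^{-a}$ for some $a$ and all large $t$, then $n_1$, $E$ and the time can all be $N^{O(1)}$.*

*In each case the representation can be evaluated in time $N^{O(1)}$.*

Part 2 covers, for example, uniform coefficients and random signs. Part 3 covers Student laws with more than four degrees of freedom. The invariant component $f_0$ may itself be hard to learn, and this does not affect the guarantee.

**Theorem 3.3 (Target environment guarantee).** *Let $\widehat\phi$ be $\varepsilon$-accurate. Suppose the target regression function is $f=\sum_j\theta_j\phi_j$, with $|f|\le B$ and noise variance $\sigma^2$. The least squares fit truncated to $[-B,B]$ satisfies*

$$
\mathbb E\|\widehat f-f\|^2\le\underbrace{C\max(\sigma^2,B^2)\frac{D\log(en_2)}{n_2}}_{\text{adaptation error}}+\underbrace{8\|\theta\|_1^2\varepsilon^2}_{\text{representation error}}.
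$$

This follows from Theorem C.2, because $f$ is within $\|\theta\|_1\varepsilon$ of the learned span. The target coefficients need not follow the source law.

To show that Theorem 3.2 cannot be improved in general, we use the hardness of noisy sparse parity. For $u\in\mathbb Z_M^s$ and $x\in\{\pm1\}^{s\times M}$, let $\chi_u(x)=\prod_{i\le s}x_{i,u_i}$. A *noisy example* is a uniform $x$ together with $\chi_u(x)$, flipped with probability $1/4$.

**Assumption 3.4 (Noisy sparse parity).** There is $c_0>0$ such that, whenever $s\le M$ and $s\to\infty$, no algorithm with running time $M^{c_0s}$ recovers every $u$ from noisy examples with probability at least $1/2$.

Known algorithms improve only the constant in the exponent of exhaustive search (Valiant, 2015).

**Theorem 3.5 (Matching lower bounds).** *Suppose Assumption 3.4 holds and $N\to\infty$. In each case below, there are an input distribution and a feature class satisfying Assumption 3.1 for which any algorithm that finds an $\varepsilon$-accurate representation with probability $2/3$ needs the stated time.*

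1. *In the invariant case with $D=2$, the time is $\exp(N^{\Omega(1)})$.*
2. *If $\nu$ is Gaussian and $\log^4N\le D\le N^{1/8}$, the time is $N^{\Omega(D)}$.*
3. *Let $\nu$ be any sub-Gaussian law, let $D$ be in the same range, and let $8\le m\le\frac13\log D$. If $E\le N^{m/8}$, the time is $N^{\Omega(mD^{1/m})}$. With no restriction on $E$, the time is $N^{\Omega(\log D)}$.*

*These bounds allow any $n_1$. The time includes one evaluation of the output.*

All three bounds come from one construction. Invariant coefficients reveal the first moment of the collection of profiles, and Gaussian coefficients reveal the first two. Other sub-Gaussian laws reveal higher moments, but the $m$-th can cost $N^{\Omega(m)}$ environments.

**Remark 3.6 (Scope).** Theorem 3.5 concerns a constructed class. It determines the cost of a general reduction, and particular classes may admit faster algorithms.

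## 4 Applications

Conjunctions and decision lists have efficient statistical query learners under every distribution (Kearns, 1998). So do halfspaces on inputs of bounded bit length, with no margin assumption (Blum et al., 1998), and hence polynomial threshold functions of constant degree. Theorem 3.2 applies directly to representations made of any of these features.

The reduction can also be applied one layer at a time. Let $x\in[-1,1]^d$ and let $\rho$ be a known nondecreasing $1$-Lipschitz activation, such as ReLU. Consider a network with $L$ layers and $D$ bounded neurons. Each neuron applies $\rho$ to a linear combination of $1$, the inputs and the neurons of earlier layers, with weights of $\ell_1$ norm at most $N$.

**Corollary 4.1 (Networks of constant depth).** *Suppose the features in (1) are all $D$ neurons of such a network. For every input distribution, an $\varepsilon$-accurate representation can be learned with probability $0.9$. The time is $N^{2^{O(L)}\log D}$ if $\nu$ is sub-Gaussian and not Gaussian, and $N^{2^{O(L)}}$ if $\nu$ is as in Theorem 3.2(3).*

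The corollary requires the neurons of every layer to reach the label through varying coefficients. It requires no rank or separation condition on the weights.

## 5 Conclusion

Variation across environments allows a learner for one feature to be turned into a learner for a whole nonlinear representation. Under a standard hardness assumption, we determined the exponent of this reduction, up to constants, for every sub-Gaussian coefficient law. No comparable reduction exists for strictly invariant features, which gives a computational reason to use approximately shared ones. Dependent coefficients, input distributions that change with the environment, and networks of large depth are outside our results.

## A Upper bounds

### A.1 Proof of Theorem 3.2

Call $m$ *admissible* if $|\kappa_{2m}|\ge1$. The value $m=1$ is always admissible. We use three statements, proved below.

**Lemma A.1.** *If $\nu$ is sub-Gaussian and not Gaussian, any $C$ consecutive positive integers include an admissible one.*

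**Proposition A.2 (List learning).** *Let $\nu$ be sub-Gaussian, let $m\le N$ be admissible, and let $\tau\ge1/N$. Steps 1 and 2 use $2m$ samples from each of $T^{O(1)}N^{O(m)}$ environments and run in time $T^{O(1)}N^{O(mD^{1/m})}$. They output $N^{O(mD^{1/m})}$ bounded functions. With probability $1-1/N$, these include an $\varepsilon_0$-approximation of every $\phi_j$ for which $\mathcal A$ is a $(T,\tau,\varepsilon_0)$-learner.*

**Lemma A.3 (Compression).** *Suppose $\nu$ has a finite fourth moment. Let a list $\mathcal L$ of bounded functions contain an $\varepsilon^2/12$-approximation of each feature. With probability $1-1/N$, one can compute an $\varepsilon$-accurate representation that is a linear function of $N^{O(1)}$ members of $\mathcal L$. This takes two samples from each of $N^{O(1)}\log(2|\mathcal L|)$ environments, and $(N|\mathcal L|)^{O(1)}$ operations and function evaluations.*

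Take $\varepsilon_0=\varepsilon^2/12$, and replace $N$ by a fixed power so that $N\ge\max(T,1/\tau,C)$. Part 1 follows from Proposition A.2 with $m=1$ and Lemma A.3. For part 2, use an admissible $m'\in[m,m+C]$ and note that $m'D^{1/m'}=O(mD^{1/m})$.

For part 3 we construct the list directly. Let $t=20N^3/\tau$ and $t'=2t^{a/2}$. Chebyshev's inequality gives $\mathbb P(t\le|\xi_j|\le t')\ge\frac34t^{-a}$. Independently, $\sum_{i\ne j}|\xi_i|\le2D$ with probability at least $1/2$. Thus, with probability $1-1/N$, a collection of $O(t^a\log N)$ environments contains for each $j$ one in which both events hold.

In that environment, let $k$ be the integer nearest to $\lambda_j\xi_j$. Then

$$
\sup|f_e/k-\phi_j|\le(3N^2+1)/|k|\le\tau/2.
$$

For every environment and every nonzero integer $k$ with $|k|\le Nt'+1$, run $O(\log N)$ copies of $\mathcal A$. Answer a query $h$ by averaging $yh(x)/k$ over $N^{O(1)}$ fresh samples from that environment. For the correct pair $(e,k)$, all answers are valid with probability $1-N^{-3}$. This gives a list of polynomial size, and Lemma A.3 completes the proof. ∎

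### A.2 Proof of Proposition A.2

We need one lemma for estimating cumulants and one for guessing directions.

**Lemma A.4.** *Let $\nu$ be sub-Gaussian and $2\le r\le2N$. For any $\ell$ fixed tuples $(h_1,\dots,h_r)$ of bounded functions, the numbers*

$$
\kappa_r\sum_j\lambda_j^r\prod_{i=1}^r\langle h_i,\phi_j\rangle
$$

*can all be estimated within $\eta\le1$, with failure probability $\delta$, from $r$ samples in each of $N^{O(r)}\eta^{-2}\log(2\ell/\delta)$ environments. For $r=2$, a finite fourth moment is enough.*

**Lemma A.5.** *Let $V\subset(\mathbb R^q)^{\otimes m}$ have dimension at most $D$, and let $0<\zeta\le1/2$. There is a randomized algorithm that takes $V$, runs in time $(2q)^{O(m)}\log(1/\zeta)$, and outputs a vector $w$ with the following property. For every unit vector $v$ with $\operatorname{dist}(v^{\otimes m},V)\le(\zeta/\sqrt q)^m$,*

$$
\mathbb P(\|w-v\|\le\zeta)\ge\zeta^{CmD^{1/m}}.
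$$

Run all copies of $\mathcal A$ in parallel, one query per round. Each round uses a fresh batch of environments. For every current query $h$, Lemma A.4 estimates the matrix of $K$ on $(h_1,\dots,h_q,h)$ within $\gamma/2$ in spectral norm. When these estimates succeed,

$$
\tfrac12J(\beta)\le\widehat J(\beta)\le\tfrac32J(\beta)\quad\text{for all }\beta. \tag{4}
$$

**Number of phases.** We use the determinant argument familiar from online regression with abstention (Strehl and Littman, 2007). Put $a(h)=(\lambda_j\langle h,\phi_j\rangle)_{j\le D}$, so that $\|a(h)\|^2\le N^3$. Let $A$ have columns $a(h_1),\dots,a(h_q)$. The ridge regression identity gives

$$
\min_\beta J(\beta)=\gamma+\gamma\,a(h)^\top(\gamma I+AA^\top)^{-1}a(h).
$$

If $h$ becomes an anchor, then (4) gives $\min J>2\gamma$. Appending $a(h)$ therefore at least doubles $\det(\gamma I+AA^\top)$. Hence $2^q\le(1+qN^3/\gamma)^D$, so $q=O(D\log N)$. We abort if this bound is exceeded.

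**Guessing the profiles.** For $q=0$ there is nothing to guess. Otherwise, apply Lemma A.4 with $r=2m$ and divide by $\kappa_{2m}$. This estimates the $q^m\times q^m$ matrix

$$
\sum_j\lambda_j^{2m}\,b_j^{\otimes m}(b_j^{\otimes m})^\top
$$

within $\eta$ in spectral norm. Let $V$ be the top $D$-dimensional eigenspace of the estimate.

Suppose $\|b_j\|\ge\tau/6$, and let $v_j=b_j/\|b_j\|$. By Lemma C.1,

$$
\operatorname{dist}(v_j^{\otimes m},V)^2\le2\eta(6N/\tau)^{2m}.
$$

With $\zeta=\tau/(12\sqrt q)$ and a suitable $\eta=N^{-O(m)}$, Lemma A.5 applies. Repeating it $N^{O(mD^{1/m})}$ times approximates every such $v_j$ within $\zeta$, except with probability $N^{-C}$.

Multiply the outputs by all multiples of $\tau/12$ in $[0,\sqrt q]$. The resulting list $\mathcal B$ approximates these profiles within $\tau/6$. It also contains $0$, which approximates all smaller profiles.

**Validity of the answers.** Fix $j$ and $b\in\mathcal B$ with $\|b-b_j\|\le\tau/6$. If a query $h$ is answered, then $J(\widehat\beta)\le6\gamma$ by (4). Thus $\|\widehat\beta\|\le3$ and $\|a(h)-A\widehat\beta\|\le3\sqrt\gamma$. Reading the $j$-th coordinate gives

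$$
|\langle h,\phi_j\rangle-\langle\widehat\beta,b\rangle|\le\frac{3\sqrt\gamma}{\lambda_j}+3\|b-b_j\|\le\tau.
$$

**Success and resources.** The $O(\log N)$ repetitions use independent coins and unlabeled inputs, but different candidates $b$ share them.

Fix a phase, and condition on $\mathcal B$ and the labeled batches. For the pair $(j,b)$ above, consider the oracle that returns the simulated answer when it is defined and valid, and the exact answer otherwise. This oracle is valid and does not depend on the learner's coins. If $\mathcal A$ learns $\phi_j$, some repetition succeeds against it with probability $1-N^{-C}$. In a phase that finishes with correct estimates, these runs coincide with the simulated ones.

A union bound over features, phases and estimates proves correctness. Each batch has size $N^{O(1)}\log(2T)$, since $\log|\mathcal B|\le N^{O(1)}$. There are at most $T$ batches per phase, which gives the stated resource bounds. ∎

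### A.3 Proof of Lemma A.5

**A coarse guess.** First suppose only that $\operatorname{dist}(v^{\otimes m},V)^2\le q^{-m}$. We find a unit vector within $1/20$ of $v$ with probability at least $\exp(-CmD^{1/m})$.

Let $R_0$ be $\mathcal P_V+q^{-m}I$ divided by its trace, which is at most $2D$. Since

$$
(v^{\otimes m})^\top(\mathcal P_V+q^{-m}I)^{-1}v^{\otimes m}\le2,
$$

we have $R_0\succeq\omega_0(vv^\top)^{\otimes m}$ with $\omega_0=1/(4D)$.

Set $k=\lceil10^4(4D)^{1/m}\rceil$. For $t=0,\dots,m-1$, the matrix $R_t$ is positive semidefinite, has trace one, and acts on $m-t$ tensor factors. Let $S_t$ be the $q\times q$ matrix obtained by tracing out all factors but the first. Let $U_t$ be its top $k$-dimensional eigenspace, or $\mathbb R^q$ if $k\ge q$. Draw a uniform unit vector $w_t\in U_t$ and a standard Gaussian $g\in U_t^\perp$, and set

$$
R_{t+1}=\frac{(g\otimes I)^\top R_t(g\otimes I)}{g^\top S_tg}.
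$$

Stop early if the denominator vanishes. Output one of the vectors $w_t$ uniformly at random.

If $R_t\succeq\omega_t(vv^\top)^{\otimes(m-t)}$, the same relation holds at step $t+1$ with

$$
\omega_{t+1}=\omega_t\frac{\langle g,v\rangle^2}{g^\top S_tg}.
$$

Taking traces shows that $\omega_t\le1$ for all $t\le m$.

Suppose $\operatorname{dist}(v,U_t)>1/40$. Let $v'$ be the unit vector along $\mathcal P_{U_t^\perp}v$, and write $g=g_1v'+g'$ with $g'\perp v'$. Since $\mathbb E[g'^\top S_tg']\le1$, the event

$$
g_1\ge\sqrt k,\qquad g'^\top S_tg'\le2 \tag{5}
$$

has probability at least $e^{-Ck}$. The eigenvalues of $S_t$ on $U_t^\perp$ are at most $1/k$. So on (5),

$$
g^\top S_tg\le2g_1^2/k+4\le6g_1^2/k,\qquad\langle g,v\rangle^2\ge g_1^2/1600.
$$

The denominator is positive because $S_t\succeq\omega_tvv^\top$. It follows that $\omega_{t+1}\ge\omega_tk/9600$.

This cannot happen $m$ times in succession, since it would give $\omega_m>1$. Hence, with probability at least $e^{-Ckm}$, we reach some $t<m$ with $\operatorname{dist}(v,U_t)\le1/40$. The normalized projection of $v$ onto $U_t$ is then within $1/30$ of $v$. The vector $w_t$ is within $1/60$ of that projection with probability at least $121^{-k}$, and it is output with probability at least $1/m$. This proves the coarse claim.

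**Refinement.** Start from a coarse guess $u$. For $r=1,1/2,1/4,\dots$, as long as $r\ge\zeta$, we maintain $\|u-v\|\le r/2$. This implies that $v$ is a positive multiple of $u+ra$ for some $a\perp u$ with $\|a\|\le1$.

Let $H=uu^\top+r^{-1}(I-uu^\top)$ and

$$
\bar v=\frac{Hv}{\|Hv\|}=\frac{u+a}{\|u+a\|}.
$$

Since $\|H\|\le1/r$ and $\|Hv\|\ge1$,

$$
\operatorname{dist}(\bar v^{\otimes m},H^{\otimes m}V)\le r^{-m}(\zeta/\sqrt q)^m\le q^{-m/2}.
$$

Apply the coarse procedure to $H^{\otimes m}V$. On success, its output is a positive multiple of $u+\widehat a$, where $\widehat a\perp u$ and

$$
\|\widehat a-a\|\le\frac{\sqrt2/20}{1/\sqrt2-1/20}<\frac19.
$$

Replace $u$ by the normalization of $u+r\widehat a$. Normalization is $1$-Lipschitz outside the open unit ball, so the new error is at most $r/9$. This preserves the invariant. There are $O(\log(1/\zeta))$ rounds, and multiplying their success probabilities proves the lemma. ∎

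### A.4 Proof of Lemma A.4

Let $Z_i=\langle h_i,f_e\rangle$. Joint cumulants are multilinear and additive over independent summands. Those of order at least two are unchanged by adding constants. The number to be estimated is therefore

$$
\operatorname{cum}(Z_1,\dots,Z_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{i\in I}Z_i,
$$

where $\pi$ ranges over partitions of $\{1,\dots,r\}$.

For distinct samples from one environment, $\prod_{i\in I}y_ih_i(x_i)$ is unbiased for $\mathbb E\prod_{i\in I}Z_i$. Using different environments for different blocks gives an unbiased estimator of the cumulant. Its $L^2$ norm is at most $r^{2r}(\mathbb E|y|^{2r})^{1/2}=N^{O(r)}$ by Hölder's inequality. The median of means and a union bound finish the proof. ∎

### A.5 Proof of Lemma A.1

The function $F(z)=\mathbb Ee^{z\xi}$ is entire and satisfies $|F(z)|\le e^{C|z|^2}$. Let $z_i$ be its zeros, with multiplicity. Hadamard's factorization theorem gives $\sum_i|z_i|^{-3}<\infty$ and

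$$
F(z)=e^{Q(z)}\prod_i(1-z/z_i)\,e^{z/z_i+z^2/(2z_i^2)},\qquad\deg Q\le2.
$$

There is at least one zero, since otherwise $\nu$ would be Gaussian. Expanding $\log F$ at the origin gives

$$
\kappa_r=-(r-1)!\sum_iz_i^{-r}\qquad(r\ge3).
$$

Let $R=\min_i|z_i|$. By dominated convergence,

$$
R^{2m}\sum_iz_i^{-2m}=\sum_{l=1}^kn_l\omega_l^m+o(1),
$$

where the $\omega_l$ are distinct complex numbers of modulus one and the $n_l$ are positive integers. Any $k$ consecutive values of the sum on the right are obtained by applying one fixed invertible Vandermonde matrix to $(n_l\omega_l^m)_l$. One of them therefore has modulus at least a positive constant.

So among any $k$ consecutive large $m$, one satisfies $|\kappa_{2m}|\ge c(2m-1)!R^{-2m}\ge1$. Enlarging $C$ handles small $m$. ∎

### A.6 Proof of Lemma A.3

Put $\varepsilon_0=\varepsilon^2/12$ and $\vartheta=(\varepsilon_0/N)^2$. We select $g_1,\dots,g_k\in\mathcal L$, allowing repetitions. Define $G\beta=\sum_i\beta_ig_i$ and

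$$
Q=(I+GG^*)^{-1}=I-G(I+G^*G)^{-1}G^*.
$$

At the outset, estimate $\langle g,g'\rangle$ and $K(g,g')$ within $N^{-C}$ for all pairs in $\mathcal L$. Since $\|(I+G^*G)^{-1}\|\le1$, every quantity computed below is a function of these entries with Lipschitz constant polynomial in $k$ and $N$.

At each step, compute $K(Qg,Qg)$ within $\vartheta$ for every $g\in\mathcal L$. Append any $g$ whose estimate is at least $2\vartheta$. By the Sherman–Morrison formula, the potential $\sum_j\lambda_j^2\langle\phi_j,Q\phi_j\rangle$ decreases by

$$
\frac{K(Qg,Qg)}{1+\langle g,Qg\rangle}\ge\frac\vartheta2.
$$

The potential starts at most $N^3$, so the process stops with $k\le2N^3/\vartheta$.

At termination, (2) gives $|\langle Qg,\phi_j\rangle|\le N\sqrt{3\vartheta}\le2\varepsilon_0$ for all $g\in\mathcal L$. Choose $g$ within $\varepsilon_0$ of $\phi_j$. Since $0\preceq Q\preceq I$,

$$
\|Q\phi_j\|^2\le\langle\phi_j,Q\phi_j\rangle\le3\varepsilon_0=\varepsilon^2/4.
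$$

Equivalently, $\|\phi_j-G\beta_j\|\le\varepsilon/2$, where $\beta_j=(I+G^*G)^{-1}G^*\phi_j$.

Finally, compute

$$
\sum_j\lambda_j^2\beta_j\beta_j^\top=(I+G^*G)^{-1}\,[K(g_i,g_l)]_{i,l}\,(I+G^*G)^{-1}
$$

within $\varepsilon^2/(8kN^2)$. By Lemma C.1, its top $D$-dimensional eigenspace is within $\varepsilon/(2\sqrt k)$ of every $\beta_j$. As $\|G\|\le\sqrt k$, applying $G$ to a basis of this space gives an $\varepsilon$-accurate representation. If $k=0$, the zero representation suffices. ∎

### A.7 Proof of Corollary 4.1

Clipping $\rho$ to $[-1,1]$ does not change the neurons. Suppose we have a list containing an $\varepsilon'$-approximation of every neuron below layer $l$. Let $\mathcal G$ consist of this list, the constant $1$, the input coordinates, and all their negatives. A neuron in layer $l$ has the form $\phi=\rho(t)$, where $t$ is within $N\varepsilon'$ of $N\operatorname{conv}(\mathcal G)$.

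We learn it by the method of Klivans and Meka (2017). Run Hedge on $\mathcal G$ for $R$ rounds. In round $i$, let $t_i$ be $N$ times the current weighted average of $\mathcal G$. Give $g$ the loss $\langle g,\rho(t_i)-\phi\rangle$, which queries and unlabeled samples provide within $2\tau$. Monotonicity, the Lipschitz bound and Theorem C.3 give

$$
\frac1R\sum_i\|\rho(t_i)-\phi\|^2\le\frac1R\sum_i\langle t_i-t,\rho(t_i)-\phi\rangle\le N\Big(C\sqrt{\tfrac{\log|\mathcal G|}{R}}+4\tau+2\varepsilon'\Big).
$$

Select the best iterate by estimating $\|\rho(t_i)\|^2-2\langle\rho(t_i),\phi\rangle$ within $3\tau$. This adds at most $6\tau$ to the squared error. Taking $\tau=\varepsilon'=\varepsilon_0^2/(24N)$ and $R=(N/\varepsilon_0)^{O(1)}\log|\mathcal G|$ yields a learner of accuracy $\varepsilon_0$.

Apply Proposition A.2 with an admissible $m=\Theta(\log D)$, enlarging $N$ to $1/\tau$. It does not require the learner to succeed on later layers, and its list size does not depend on the learner's running time. Working backward from accuracy $\varepsilon^2/12$, all tolerances are at least $N^{-O(2^L)}$. Each layer thus has a list of size $N^{O(2^L\log D)}$, and the total time is $N^{2^{O(L)}\log D}$.

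Apply Lemma A.3 to the union of the lists. For polynomial tails, use the list construction in Section A.1 instead. ∎

## B Lower bounds

### B.1 The hard class

Let $N=M^8$, $\alpha=M^{-7}$, $\varepsilon=\alpha/1000$ and $\sigma=1$. Fix integers $s,P\le M$ and a public vector $g\in\mathbb Z_P^s$. With probability $1/2$, the input is uniform on $2s$ special points called *addresses*. Otherwise it is uniform on the cube $\{\pm1\}^{s\times M}$.

For $u\in\mathbb Z_M^s$ and $j\in\mathbb Z_P$, define

$$
b(u,j)=\Big(e^{2\pi\mathrm i(u_l/M+jg_l/P)}\Big)_{l\le s}\in\mathbb C^s\cong\mathbb R^{2s}.
$$

The *keyed feature* $\phi_{u,j}$ has values $\alpha b(u,j)$ on the addresses and equals $\alpha\chi_u$ on the cube. A *blank feature* is any bounded function that vanishes on the cube. The class consists of all keyed and blank features.

This class satisfies Assumption 3.1. The learner first queries the address indicators to estimate the address values. For each $j$, it removes the phases $jg_l/P$ and rounds to obtain a candidate $u'$. For a keyed feature and a sufficiently small inverse-polynomial tolerance, the correct $j$ gives $u'=u$. The learner then queries each $\chi_{u'}$, extended by zero. The exact answer is $\alpha/2$ for the correct key and $0$ otherwise, which determines the feature on the cube.

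Say that $g$ has *order $m$* if $\langle a,g\rangle\not\equiv0\pmod P$ for all $a\in\mathbb Z^s$ with $0<\|a\|_1\le m$. These are the good lattice points of Korobov (1959).

**Lemma B.1.** *If $g$ has order $m$, then $\sum_jQ(b(u,j))$ does not depend on $u$ for any polynomial $Q$ of degree at most $m$.*

*Proof.* Write $Q$ in the complex coordinates $b_l$ and their conjugates. Since $|b_l|=1$, each monomial equals $\prod_lb_l^{a_l}$ with $\|a\|_1\le m$. Its sum over $j$ is $P$ if $a=0$, and $0$ otherwise. ∎

### B.2 Proof of Theorem 3.5

The instance with key $u$ consists of the $P$ keyed features $\phi_{u,j}$ and some blank features that do not depend on $u$. Zero features bring the total to $D$. In parts 2 and 3, take $f_0=0$ and all $\lambda_j=1$.

An environment is described by its vector $Y$ of address values and an amplitude $A$, with $f_e=A\chi_u$ on the cube. Suppose an algorithm succeeds in time $T_*\le M^s$. We use it to solve noisy sparse parity.

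**Simulation.** Draw $(A,Y)$ from the instance with key $0$, and use $Y$ to generate labels at the addresses. With probability $1-o(1)$, all coefficients in all environments have magnitude at most $M$. In that case $|A|\le M^{-5}$.

On the cube we convert binary noise to Gaussian noise, in the spirit of Brennan et al. (2018). Given a noisy example $(x,\ell)$, draw $r=|\mathcal N(A,1)|$. Output $\operatorname{sign}(A)\ell r$ with probability $\min\{1,\frac12+\tanh(|A|r)\}$, and its negative otherwise. Here $\operatorname{sign}(0)=1$.

Unless the minimum is attained at $1$, the output has sign $\operatorname{sign}(A)\chi_u(x)$ with probability $\frac12+\frac12\tanh(|A|r)$. This is exactly the conditional sign law of $\mathcal N(A\chi_u(x),1)$ given its magnitude. The exception requires $r>M^5/2$, which has probability $o(1)$ over the whole run.

**Recovering the key.** Suppose the simulated data are within total variation $o(1)$ of the instance with key $u$. With probability $2/3-o(1)$, the learned span then approximates $\chi_u$ on the cube within $\sqrt2/1000$.

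Regress twice the noisy labels on this span, using $M^{O(1)}$ examples. By Theorem C.2 and Markov's inequality, with probability $0.99$ the sign of the fit agrees with $\chi_u$ on $90\%$ of the cube. Comparing this sign at random pairs of inputs that differ in one bit reveals whether that bit belongs to the parity.

We thus recover $u$ in time $T_*M^{O(1)}$, and Assumption 3.4 gives $T_*\ge M^{\Omega(s)}$. It remains to choose the parameters and justify the simulation in each case.

**Invariant coefficients.** Take $s=M$, $P=2$ and $g=(1,\dots,1)$. Then $Y=0$ and $A=2\alpha$ for every key. Hence $T_*\ge\exp(N^{\Omega(1)})$.

**Gaussian coefficients.** Take $s=\lfloor(D-1)/2\rfloor$, $P=2s+1$ and $g=(1,\dots,s)$. This vector has order $2$. The pair $(A,Y)$ is centered Gaussian with covariance

$$
\alpha^2\sum_j(1,b(u,j))(1,b(u,j))^\top.
$$

By Lemma B.1, its law does not depend on $u$. Hence $T_*\ge N^{\Omega(D)}$.

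**Sub-Gaussian coefficients.** Take a prime $P\in(D/4,D/2]$ and

$$
s=\big\lfloor(m/9)(D/8)^{1/m}\big\rfloor.
$$

For large $D$, we have $s\ge m$ and $s=\Theta(mD^{1/m})$. The number of vectors $a$ with $\|a\|_1\le m$ is at most $\binom{2s+m}{m}\le(9s/m)^m<P/2$. A uniform $g$ therefore has order $m$ with probability at least $1/2$, and this can be checked in polynomial time.

We use blank features to smooth the address values.

**Lemma B.2.** *For $0<\eta\le1/2$, there are $O(m\log^2(m/\eta))$ numbers $w_i\in[0,1]$ with the following property. If $\xi_i\sim\nu$ and $G\sim\mathcal N(0,1)$ are independent, the density $\varrho$ of $\sum_iw_i\xi_i+\eta G$ satisfies $\|\varrho^{(r)}\|_{L^1}\le C^r$ for $0\le r\le m+1$.*

Take $\eta=M^{-s/2}$. For each address and each $i$, add the blank feature equal to $w_i$ at that address and zero elsewhere. Their number is

$$
O(ms^3\log^2M)=O(m^4D^{7/8})\le D/2.
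$$

An algorithm sees at most $M^s$ labels at any address in one environment. The average of $M^s$ such labels is a sufficient statistic for the address value. It is therefore enough to compare the laws of $(A,Y+\eta G)$ under keys $u$ and $0$, with $G\sim\mathcal N(0,I_{2s})$.

Condition on the multiset of the $P$ keyed coefficients, all of magnitude at most $M$. This determines $A$. We can write

$$
Y+\eta G=S_u+Z,\qquad S_u=\alpha\sum_j\xi_{\pi(j)}b(u,j),
$$

where $\pi$ is a uniform permutation and $Z$ is independent with density $\varrho^{\otimes2s}$.

For any $t\in\mathbb R^{2s}$ and $r\le m$, the moment $\mathbb E_\pi\langle t,S_u\rangle^r$ is a symmetric polynomial of degree $r$ in the numbers $\langle t,b(u,j)\rangle$. It is thus a polynomial in their first $r$ power sums. By Lemma B.1, $S_u$ and $S_0$ have the same moments through order $m$.

Also $\|S_u\|_1\le2s\alpha PM\le2M^{-4}$. By Lemma B.2 and the multinomial theorem, the $(m+1)$-st derivative of $\varrho^{\otimes2s}$ in a direction $S$ has $L^1$ norm at most $(C\|S\|_1)^{m+1}$. Expand the two shifted densities to order $m$. The Taylor polynomials have equal expectations, so

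$$
\operatorname{TV}(S_u+Z,\;S_0+Z)\le(2CM^{-4})^{m+1}\le M^{-3m}.
$$

Over $E\le M^m$ environments the total distance is $o(1)$. Hence $T_*\ge N^{\Omega(mD^{1/m})}$.

Finally take $m=\lfloor\frac13\log D\rfloor$. An algorithm that uses more than $M^m$ environments already spends time $N^{\Omega(\log D)}$. ∎

### B.3 Proof of Lemma B.2

Since $\nu$ has variance one, there is $t_0\in(0,1]$ such that $|\mathbb Ee^{\mathrm it\xi}|\le e^{-t^2/4}$ for $|t|\le t_0$. Set

$$
\eta_0=\frac{\eta}{\sqrt{2m+2}},\qquad\ell=\lceil\log_2(\eta_0^{-2}/t_0)\rceil,\qquad k=\lceil32/t_0^2\rceil.
$$

Let $\varphi$ be the characteristic function of

$$
Z_0=\sum_{l=1}^{\ell}2^{-l}\sum_{i=1}^{kl}\xi_{l,i}+\eta_0G.
$$

For $t_0\le|t|\le\eta_0^{-2}$, choose $l\le\ell$ with $t_0/2\le2^{-l}|t|\le t_0$. Then

$$
|\varphi(t)|\le e^{-klt_0^2/16}\le4^{-l}\le t^{-2}.
$$

For larger $|t|$, the Gaussian factor gives $|\varphi(t)|\le e^{-|t|/2}$. Thus $|\varphi(t)|\le C/(1+t^2)$ everywhere. The variance of $Z_0$ is $O(1)$, so also $|\varphi'|\le C$.

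Let $\varrho_1$ be the density of the sum of two independent copies of $Z_0$. Cauchy–Schwarz and Plancherel's identity give

$$
\|\varrho_1'\|_{L^1}\le\sqrt\pi\,\big\|\sqrt{1+x^2}\,\varrho_1'\big\|_{L^2}\le\|t\varphi^2\|_{L^2}+\|(t\varphi^2)'\|_{L^2}\le C.
$$

The sum of $2m+2$ copies of $Z_0$ has the required form, and its density is the $(m+1)$-fold convolution of $\varrho_1$. Placing each derivative on a different factor proves the bound. The number of weights is $O(m\ell^2)$. ∎

## C Technical ingredients

**Lemma C.1.** *Let $S=\sum_{j\le D}v_jv_j^\top$, and let $\widehat S$ be symmetric with $\|\widehat S-S\|\le\eta$. Let $V$ be the top $D$-dimensional eigenspace of $\widehat S$, or the whole space if its dimension is smaller. Then $\operatorname{dist}(v_j,V)^2\le2\eta$ for all $j$.*

*Proof.* By Weyl's inequality, the eigenvalues of $\widehat S$ on $V^\perp$ are at most $\eta$. Every unit $w\perp V$ therefore satisfies $\langle w,v_j\rangle^2\le w^\top Sw\le2\eta$. ∎

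**Theorem C.2 (Györfi et al., 2002, Theorem 11.3).** *Suppose $f(x)=\mathbb E[y\mid x]$ satisfies $|f|\le B$, and $\operatorname{Var}(y\mid x)\le\sigma^2$. Let $\widehat f$ be the least squares fit to $n$ independent samples over a linear space $\mathcal F$ of dimension at most $D$, truncated to $[-B,B]$. Then*

$$
\mathbb E\|\widehat f-f\|^2\le C\max(\sigma^2,B^2)\frac{D\log(en)}n+8\inf_{g\in\mathcal F}\|g-f\|^2.
$$

**Theorem C.3 (Hedge; Freund and Schapire, 1997).** *For $n\ge2$ experts and any $R$ loss vectors in $[-3,3]^n$, the cumulative weighted loss of Hedge with a suitable learning rate exceeds that of any fixed convex combination of experts by at most $C\sqrt{R\log n}$.*
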